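\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{framed}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\EX}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[{#1}\right]}
\newcommand{\Ap}{A^{\text{p}}}
\newcommand{\Aa}{A^{\text{ave}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Peak and Average Age for Discrete Time Queues with Arbitrary Vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The peak age $\Ap$ and the average age $\Aa$ of the discrete time first come first serve Ber/G/1 queue are known in closed form, and $\Aa\le\Ap$ when the server takes i.i.d.\ vacations while the queue is empty. We study general vacation policies, for service times of finite variance. We first obtain both ages when the server has a wake-up delay, of finite variance, that may depend on how long the queue was empty. Here $\Aa$ can exceed $\Ap$. Our main result is that, with Bernoulli arrivals, every system that delivers all packets in order, at most one per slot, satisfies $(2-\sqrt2)\Ap\le\Aa\le\frac{e}{e-1}\Ap$. We find an explicit region that contains the pair of ages, scaled by the arrival rate, and show that causal vacation policies approach each of its points as that rate tends to zero. Both constants are therefore optimal. At a fixed load, the largest gap between the two ages is of order $\sqrt{\Ap}$. It is of order $\log\Ap$ for steady state policies under which a packet's delay is independent of the next inter-arrival time. The square root bound extends, with an explicit shift, to renewal arrivals of finite variance.
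\end{abstract}

\section{Introduction}
A monitor that follows a remote source through a queue always holds information that is somewhat out of date. Age of information (AoI)~\cite{kaul} is the time since the newest delivered update was generated. Its time average is the average age $\Aa$, and its average just before deliveries is the peak age $\Ap$. In a first come first serve (FCFS) queue the peak age is determined by the mean delay, which is known for many models. The average age also involves the correlation between a packet's delay and the gap that precedes it, and is harder to obtain.

Tripathi, Talak and Modiano~\cite{ttm} computed both ages for the discrete time Ber/G/1 queue. For a server that takes i.i.d.\ vacations while the queue is empty, they computed the peak age and gave the bound $\Aa\le\Ap$. This bound is used in~\cite{graphs} to design trajectories for a mobile agent. In~\cite{inoue}, age distributions are derived for continuous time queues. It is also proved there that $\Aa\le\Ap$ in the FCFS GI/GI/1 queue without vacations, if the inter-arrival times have coefficient of variation at most one. Age distributions in discrete time are obtained in~\cite{kosta,cao}, and FCFS queues shared with other traffic are analyzed in~\cite{takine,mandjes}. Single buffer queues with vacations are studied in~\cite{xu}, and sleep-wake servers in~\cite{sleep}. For sources that generate updates at will, the average age is at least half of the peak age~\cite{talak}.

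The FCFS results above each fix the behavior of the server. In this work the server may pause as it likes. We first extend the formulas of~\cite[Theorems 1 and 2]{ttm} to a server whose wake-up delay depends on the length of the empty period (Theorem~\ref{thm:wake}). They show that $\Aa\le\Ap$ already fails for a constant setup time.

We then find what replaces this inequality. For Bernoulli arrivals of rate $\lambda$, our main result (Theorem~\ref{thm:main}) gives a region that contains $(\lambda\Ap,\lambda\Aa)$ for every lossless, order preserving system with at most one delivery per slot. Causal vacation policies fill the region as $\lambda\to0$. The optimal bounds on $\Aa/\Ap$ are $2-\sqrt2\approx0.586$ and $e/(e-1)\approx1.582$. We know of no earlier two-sided bound that holds for all such systems. We also treat renewal arrivals of finite variance (Theorem~\ref{thm:renewal}), and find the order of the largest gap between the two ages at each fixed load (Theorem~\ref{thm:load}).

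The main proof views the age as a random walk evaluated at a time that need not be a stopping time. Such sums are studied in~\cite{hps}, and bounding them by a maximum with a linear penalty is a known device; see~\cite{songyor}. Our contribution is to reduce the age problem to this one, and to construct causal policies that attain the resulting bounds.

\section{Age of Information}
Time is slotted. Packet $n\ge1$ is generated at the start of slot $Z_n=X_1+\dots+X_n$, and $Z_0=0$. The gaps $X_n$ are i.i.d.\ positive integers with mean $1/\lambda$ and variance $\sigma^2<\infty$. Arrivals are \emph{Bernoulli} if $\pr{X=j}=\lambda q^{j-1}$, where $q=1-\lambda\in(0,1)$. In that case $\sigma^2=q/\lambda^2$. We write $L_Y(z)=\EX{z^Y}$, and extend i.i.d.\ sequences to negative indices when convenient.

Packet $n$ is delivered at the end of slot $D_n$, and its system time is $T_n=D_n-Z_n+1$. A \emph{schedule} is any sequence of integers $D_1<D_2<\cdots$ with $D_n\ge Z_n$. It may be produced by a network of queues, and may even depend on the future.

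In a \emph{Ber/G/1 queue}, arrivals are Bernoulli and packets are served in order, without interruption. The service times $S_n$ are i.i.d.\ positive integers, independent of the arrivals. We always assume $\EX{S^2}<\infty$ and $\rho=\lambda/\mu<1$, where $1/\mu=\EX{S}$. A \emph{vacation policy} decides when each service starts. It is \emph{causal} if it uses only the generation times observed so far, the completed services, and independent randomness.

Let $K(t)$ be the number of packets delivered before slot $t$. The age is $A(t)=t-Z_{K(t)}$, and its $n$th peak is $A(D_n)=X_n+T_n-1$. Thus,
\begin{align}
\Ap&=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n(X_k+T_k-1),\label{eq:defp}\\
\Aa&=\limsup_{t\to\infty}\frac1t\sum_{s=1}^tA(s).\label{eq:defa}
\end{align}
These are the definitions of~\cite[Section II]{ttm}. The formulas in~\cite[Theorems 1 and 2]{ttm} count one more slot: for $S\equiv1$ and no vacations they give $1+1/\lambda$, while \eqref{eq:defp} and \eqref{eq:defa} give $1/\lambda$. We remove this slot when comparing results.

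Let $M(t)$ be the number of packets generated before slot $t$, and let $N(t)=M(t)-K(t)\ge0$. Then
\begin{equation}\label{eq:split}
A(t)=\big(t-Z_{M(t)}\big)+\sum_{k=K(t)+1}^{M(t)}X_k .
\end{equation}
We need Little's law and the area formula of~\cite{kaul} without any stationarity assumption. The proof is in Appendix~\ref{pf:little}.

\begin{lemma}\label{lem:little}
With probability one, every schedule satisfies
\begin{equation}\label{eq:little}
\limsup_{t\to\infty}\frac1t\sum_{s=1}^tN(s)=\lambda\Ap-1\in[0,\infty].
\end{equation}
If $\Ap<\infty$, then also $D_n/n\to1/\lambda$ and
\begin{equation}\label{eq:area}
\frac{\Aa}{\lambda}=\frac{\EX{X^2+X}}{2}+\limsup_{n\to\infty}\frac1n\sum_{k=1}^nX_k(T_k-1).
\end{equation}
\end{lemma}

A Ber/G/1 queue is in \emph{steady state} if $(X_n,S_n,T_n)$ is stationary and ergodic with $\EX{T}<\infty$. Since $\EX{X^2+X}=2/\lambda^2$, we then have
\begin{equation}\label{eq:steady}
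\Ap=\EX{T}+\frac q\lambda,\qquad \Aa=\Ap+\lambda\Cov(X_n,T_n).
\end{equation}
We call a steady state policy \emph{one-way} if $T_{n-1}$ is independent of $X_n$. This holds whenever later arrivals do not affect a packet's delay, as with gated or limited service and i.i.d.\ vacations. Let $I_n=D_n-D_{n-1}-S_n\ge0$ be the time the server is off between services $n-1$ and $n$. Then $T_n=T_{n-1}-X_n+I_n+S_n$, so $\EX{I}=(1-\rho)/\lambda$. Taking covariances with $X_n$ in this recursion and using \eqref{eq:steady}, we see that every one-way policy satisfies
\begin{equation}\label{eq:beta}
\Aa-\Ap=(1-\rho)\Big(\beta-\frac1\lambda\Big)-\frac q\lambda,
\end{equation}
where $\beta=\EX{X_nI_n}/\EX{I_n}$.

Finally, we use Kingman's bound~\cite{kingman}. If $Y_i$ are i.i.d.\ with negative mean, then
\begin{equation}\label{eq:kingman}
\mathbb{E}\Big[\sup_{k\ge0}\sum_{i=1}^kY_i\Big]\le\frac{\Var Y}{2|\EX{Y}|}.
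\end{equation}

\section{Ber/G/1 Queue with Wake-up Delays}
Suppose that the server works until the queue is empty. That is, if $X_n\le T_{n-1}$, then service $n$ follows service $n-1$ at once. Otherwise the system stays empty for $J=X_n-T_{n-1}$ slots, and service $n$ starts $H\ge0$ slots after packet $n$ arrives. The wake-up delay $H$ is drawn from an arbitrary conditional distribution given $J$, independently of everything else. Let $F=J+H$. By the memoryless property, $J$ is distributed as $X$. The model covers setup times, close-down timers, a single vacation, and repeated vacations whose lengths need not be identically distributed.

\begin{framed}
\begin{theorem}\label{thm:wake}
If $\EX{H^2}<\infty$, then almost surely $\Ap=\tau+q/\lambda$ and
\begin{multline}\label{eq:wake}
\Aa=\tau+\frac{(1-\rho)q}{\lambda L_S(q)}\\
+(1-\rho)\left(\frac{\Cov(J,F)}{\EX{F}}-\frac{qL_H(q)}{\lambda}\right),
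\end{multline}
where the mean system time is
\begin{equation*}
\tau=\frac1\mu+\frac{\lambda\EX{S^2}-\rho}{2(1-\rho)}+\frac{\EX{2H+\lambda H(H-1)}}{2(1+\lambda\EX{H})}.
\end{equation*}
\end{theorem}
\end{framed}
\begin{IEEEproof}
\textbf{1. Peak Age:} This part follows the classical analysis of exceptional first service~\cite{welch}. The sequence $T_n$ is a Markov chain. Its mean increment from state $t$ is finite, and tends to $1/\mu-1/\lambda<0$ as $t\to\infty$. From every state the next packet finds the system empty with positive probability, and its system time is then distributed as $H+S$. By Foster's criterion the chain has a unique stationary law, and long run averages equal stationary expectations.

Let $W=T-S$ be the stationary waiting time, so that $L_T=L_WL_S$. The probability of finding the system empty is $\pi_0=L_T(q)$. Since $\sum_{x=1}^t\lambda q^{x-1}z^{t-x}=\lambda(z^t-q^t)/(z-q)$, we have
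\begin{equation}\label{eq:LW}
L_W(z)=\lambda\frac{L_T(z)-L_T(q)}{z-q}+\pi_0L_H(z).
\end{equation}
Hence $L_W=\pi_0\varphi/\psi$, where $\varphi(z)=(z-q)L_H(z)-\lambda$ and $\psi(z)=z-q-\lambda L_S(z)$. Both functions vanish at $z=1$. Expanding them there to second order gives $\pi_0=(1-\rho)/(1+\lambda\EX{H})$ and
\begin{equation}\label{eq:EW}
\EX{W}=\frac{\varphi''(1)}{2\varphi'(1)}-\frac{\psi''(1)}{2\psi'(1)}=\tau-\frac1\mu .
\end{equation}
The peak age follows from \eqref{eq:steady}.

\textbf{2. Average Age:} The policy is one-way. If packet $n$ finds the system empty, then $I_n=F$ and $X_n=T_{n-1}+J$, with $(J,F)$ conditionally independent of $T_{n-1}$. Otherwise $I_n=0$. Thus $\EX{I_n}=\pi_0\EX{F}$ and
\begin{equation*}
\EX{X_nI_n}=qL_T'(q)\EX{F}+\pi_0\EX{JF}.
\end{equation*}
Letting $z\to q$ in \eqref{eq:LW} gives $\pi_0/L_S(q)=\lambda L_T'(q)+\pi_0L_H(q)$. Therefore,
\begin{equation*}
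\beta=\frac q\lambda\Big(\frac1{L_S(q)}-L_H(q)\Big)+\frac{\Cov(J,F)}{\EX{F}}+\frac1\lambda .
\end{equation*}
Substituting in \eqref{eq:beta} yields \eqref{eq:wake}.
\end{IEEEproof}

We observe that the last term of \eqref{eq:wake} vanishes when $H\equiv0$, which gives~\cite[Theorem 1]{ttm}. It also vanishes for repeated i.i.d.\ vacations $V\ge1$ with $\EX{V^2}<\infty$. Indeed, conditioning on the first vacation gives
\begin{equation*}
L_H(z)=\frac{\lambda\,(L_V(z)-L_V(q))}{(z-q)(1-L_V(q))},\quad \EX{F}=\frac{\EX{V}}{1-L_V(q)}.
\end{equation*}
The law of $F$ given $J$ does not depend on $q$, so
\begin{equation*}
\Cov(J,F)=q\frac{d}{dq}\EX{F}=\frac{qL_H(q)}{\lambda}\EX{F}.
\end{equation*}
Also, $\varphi$ is proportional to $L_V-1$. By \eqref{eq:EW}, these vacations add $\EX{V(V-1)}/(2\EX{V})$ to both ages, just as they do to the mean delay~\cite{fc}. This gives the exact average age in the setting of~\cite[Theorem 2]{ttm}.\footnote{The lower bound in~\cite[Appendix B]{ttm} cannot hold as stated. For $V\equiv1$ and small $\lambda$ it is about $3/\lambda$, which exceeds the peak age.} It confirms the numerical finding there that constant vacations are best for a given integer mean. Since $L_S(q)\ge1-\rho$, it also gives $\Aa\le\Ap$.

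This inequality does not survive a change of policy. With $S\equiv1$ and a constant setup time $H\equiv h\ge1$, Theorem~\ref{thm:wake} gives
\begin{equation*}
\Aa-\Ap=\frac{q^2}{\lambda}\Big(\frac1{1+\lambda h}-q^h\Big)>0 .
\end{equation*}

\section{Ber/G/1 Queue with Arbitrary Vacations}
We now remove all restrictions on the server. For $p\ge1$, define
\begin{equation*}
f(p)=p+1-\sqrt{2p-1},\quad g(p)=\inf_{y>0}\frac{1+(p-1)y}{1-e^{-y}},
\end{equation*}
and let $\mathcal R=\{(p,a):p\ge1,\ f(p)\le a\le g(p)\}$.

\begin{framed}
\begin{theorem}\label{thm:main}
Let the arrivals be Bernoulli.

(i) With probability one, every schedule has either $\Ap=\Aa=\infty$ or $(\lambda\Ap,\lambda\Aa)\in\mathcal R$. In particular,
\begin{equation}\label{eq:ratio}
(2-\sqrt2)\,\Ap\le\Aa\le\frac{e}{e-1}\,\Ap .
\end{equation}

(ii) Fix a service distribution with $\EX{S^2}<\infty$, a point $(p,a)\in\mathcal R$, and $\varepsilon>0$. For all sufficiently small $\lambda$, the Ber/G/1 queue has a causal vacation policy with $|\lambda\Ap-p|\le\varepsilon$ and $|\lambda\Aa-a|\le\varepsilon$ almost surely. Neither constant in \eqref{eq:ratio} can be improved.
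\end{theorem}
\end{framed}

The bounds come from the next lemma, which does not require Bernoulli arrivals. Put
\begin{equation*}
d=\lambda\Ap-1,\qquad b=\lambda\Aa-\tfrac12\lambda^2\EX{X^2+X}.
\end{equation*}
For $c>0$ with $c\ne1$, let $s_c$ be the sign of $c-1$, and define
\begin{equation*}
w(c)=\mathbb{E}\Big[\sup_{k\ge0}\sum_{i=1}^ks_c(\lambda X_i-c)\Big].
\end{equation*}
This is finite by \eqref{eq:kingman}.

\begin{lemma}\label{lem:lines}
With probability one, every schedule satisfies $b\ge0$ and, for all rational $c$,
\begin{align*}
b&\le cd+w(c) &&\text{if }c>1,\\
b&\ge cd-w(c) &&\text{if }0<c<1.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The first term of \eqref{eq:split} has time average $\lambda\EX{X^2+X}/2$. So $b$ is the upper limit of the time averages of
\begin{equation*}
B(t)=\lambda\sum_{k=K(t)+1}^{M(t)}X_k\ge0 .
\end{equation*}
Let $U_n=\sup_{j\le n}\sum_{k=j+1}^ns_c(\lambda X_k-c)$. Whatever the value of $K(t)$,
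\begin{equation}\label{eq:path}
s_c\big(B(t)-cN(t)\big)\le U_{M(t)} .
\end{equation}
The right side does not involve the schedule. We have $M(t)=n$ in exactly $X_{n+1}$ slots, and $X_{n+1}$ is independent of $U_n$. By the ergodic theorem, the time average of $U_{M(t)}$ converges almost surely to $\lambda\EX{X_{n+1}U_n}=w(c)$. Now average \eqref{eq:path} over time and use \eqref{eq:little}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lines}, the two ages are finite or infinite together. Suppose that they are finite, and write $(p,a)=(\lambda\Ap,\lambda\Aa)$. Then $d=p-1$ and $b=a-1$.

Let $\xi_i$ be a sum of $X_i$ independent exponential variables of mean $\lambda$. The $\xi_i$ are i.i.d.\ exponential with mean one, and their conditional means given the gaps are $\lambda X_i$. Put $\Gamma_k=\xi_1+\dots+\xi_k$. A supremum of affine functions is convex, so Jensen's inequality gives
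\begin{equation*}
w(c)\le w_\infty(c)\triangleq\mathbb{E}\Big[\sup_{k\ge0}s_c(\Gamma_k-ck)\Big].
\end{equation*}
The right side is the mean waiting time of a classical queue~\cite{asmussen}.

\textbf{1. Lower Bound:} For $c<1$, the queue is M/D/1 with arrival rate one and service time $c$. So $w_\infty(c)=c^2/(2(1-c))$, and
\begin{equation}\label{eq:low}
a\ge1+c(p-1)-\frac{c^2}{2(1-c)} .
\end{equation}
By continuity this holds for all $c\in[0,1)$. The right side has the unique maximizer $c=1-(2p-1)^{-1/2}$, where it equals $f(p)$. At $c=2-\sqrt2$ it equals $(2-\sqrt2)p$.

\textbf{2. Upper Bound:} For $c>1$, the queue is D/M/1 with inter-arrival time $c$ and service rate one. So $w_\infty(c)=\zeta/(1-\zeta)$, where $\zeta\in(0,1)$ solves $\zeta=e^{-c(1-\zeta)}$. Writing $\zeta=e^{-y}$ gives $c=y/(1-e^{-y})$, which maps $y>0$ bijectively onto $c>1$. Therefore,
\begin{equation}\label{eq:up}
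a\le1+c(p-1)+w_\infty(c)=\frac{1+(p-1)y}{1-e^{-y}}
\end{equation}
for all $y>0$. Thus $a\le g(p)$, and $y=1$ gives $a\le pe/(e-1)$. For $p>1$, differentiation shows that the unique minimizer in \eqref{eq:up} solves
\begin{equation}\label{eq:tangent}
(p-1)(e^y-1-y)=1 .
\end{equation}

\textbf{3. Achievability:} The policies are constructed in Appendix~\ref{pf:achieve}. The constants in \eqref{eq:ratio} are optimal because $\mathcal R$ contains the points $(2+\sqrt2,\,2)$ and $\big(\frac{e-1}{e-2},\frac{e}{e-2}\big)$.
\end{IEEEproof}

We observe that part (i) turns any formula for the mean delay into two-sided bounds on the average age. It applies, for example, to a Bernoulli stream served in order in a polling system, a priority queue or a tandem network. The extremal policies are simple. To make $\Aa$ large, the server stays away until the gaps preceding the waiting packets have average at most $c/\lambda$, with $c>1$, and then serves these packets. To make $\Aa$ small, it waits until this average is at least $c/\lambda$, with $c<1$.

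\section{G/G/1 Queue with Arbitrary Vacations}
Next, let the gaps have a general distribution. As before, the bound holds for every schedule, so nothing is assumed about service times or vacations.

\begin{framed}
\begin{theorem}\label{thm:renewal}
For i.i.d.\ gaps with variance $\sigma^2<\infty$, with probability one, every schedule with $\Ap<\infty$ satisfies
\begin{equation*}
\left|\Aa-\Ap-\frac{\lambda^2\sigma^2+\lambda-1}{2\lambda}\right|\le\sigma\sqrt{2(\lambda\Ap-1)} .
\end{equation*}
The factor $2$ under the square root cannot be replaced by a smaller absolute constant.
\end{theorem}
\end{framed}
\begin{IEEEproof}
The left side equals $|b-d|/\lambda$. By \eqref{eq:kingman}, $w(1\pm\eta)\le\lambda^2\sigma^2/(2\eta)$. Lemma~\ref{lem:lines} then gives
\begin{equation*}
|b-d|\le\eta d+\frac{\lambda^2\sigma^2}{2\eta}
\end{equation*}
for all rational $\eta>0$. For $\eta\ge1$, the lower bound on $b$ here follows from $b\ge0$. The infimum over $\eta$ is $\lambda\sigma\sqrt{2d}$.

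For Bernoulli arrivals, $\lambda^2\sigma^2+\lambda-1=0$, and $\lambda\sigma\to1$ as $\lambda\to0$. Optimality follows from Theorem~\ref{thm:main}(ii), since $p-f(p)\sim\sqrt{2(p-1)}$ as $p\to\infty$.
\end{IEEEproof}

The closest earlier bound is~\cite[Theorem 19]{inoue}, for the FCFS GI/GI/1 queue without vacations. It confines the average age to an interval whose length is linear in the mean delay. The interval in Theorem~\ref{thm:renewal} grows only as the square root of the mean delay, and it is valid for all schedules.

\section{Ber/G/1 Queue at a Fixed Load}
Theorem~\ref{thm:main} is tight in the limit $\lambda\to0$. We now fix $\lambda$ and the service distribution. Theorem~\ref{thm:renewal} gives $|\Aa-\Ap|\le\sqrt{2q\Ap/\lambda}$. We show that this order is attained at every load, but not by one-way policies.

\begin{framed}
\begin{theorem}\label{thm:load}
Fix a Ber/G/1 queue.

(i) There is $\gamma>0$ such that, for all large $x$ and either sign, some causal policy has $\Ap\le x$ and $\pm(\Aa-\Ap)\ge\gamma\sqrt x$ almost surely.

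(ii) For every one-way policy, the quantity $\Delta=\Aa-\Ap+(2-\rho)q/\lambda$ satisfies
\begin{equation*}
0\le\Delta\le(1-\rho)\log_{1/q}(\lambda\Ap)+\frac3\lambda .
\end{equation*}
Among causal one-way policies, $\inf\Delta=0$, and there is a sequence along which $\Ap\to\infty$ and $\Delta\sim(1-\rho)\log_{1/q}(\lambda\Ap)$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
We prove the bounds in (ii). The policies for (i) and (ii) are given in Appendices~\ref{pf:sqrt} and~\ref{pf:log}.

By \eqref{eq:beta}, $\Delta=(1-\rho)(\beta-1)$. Since $X_n\ge1$, we have $\beta\ge1$ and $\Delta\ge0$.

Between deliveries $n-1$ and $n$, the age increases for at least $I_n$ slots, so it sums to at least $I_n^2/2$. As $D_n/n\to1/\lambda$, we get $\lambda\EX{I^2}/2\le\Aa$. By \eqref{eq:ratio}, $\EX{I^2}\le4\Ap/\lambda$.

Let $k=\lceil\log_{1/q}(\lambda\Ap)\rceil\ge0$. The memoryless property gives
\begin{equation*}
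\EX{((X-k)^+)^2}=q^k\EX{X^2}\le\frac{2}{\lambda^3\Ap}.
\end{equation*}
Using $X\le k+(X-k)^+$ and the Cauchy--Schwarz inequality,
\begin{equation*}
(1-\rho)\beta=\lambda\EX{X_nI_n}\le(1-\rho)k+\frac{\sqrt8}{\lambda}.
\end{equation*}
The upper bound follows, since $k-1\le\log_{1/q}(\lambda\Ap)$.
\end{IEEEproof}

We observe that, for a given load, a gap of order $\sqrt{\Ap}$ in steady state requires a server that lets later arrivals affect the delay of earlier packets.

\section{Conclusion}
We obtained both ages for the Ber/G/1 queue with general wake-up delays, and saw that the average age can exceed the peak age. For Bernoulli arrivals and lossless delivery in order, we determined the closure of the set of scaled age pairs over all arrival rates and policies. This gave the optimal constants $2-\sqrt2$ and $e/(e-1)$. At a fixed load we found the order of the largest gap between the two ages. The exact set of achievable pairs for a fixed arrival rate and service distribution remains open.

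\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.
\bibitem{ttm} V. Tripathi, R. Talak, and E. Modiano, ``Age of information for discrete time queues,'' arXiv:1901.10463, 2019.
\bibitem{graphs} V. Tripathi, R. Talak, and E. Modiano, ``Age optimal information gathering and dissemination on graphs,'' arXiv:1901.02178, 2019.
\bibitem{inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 12, pp. 8305--8324, 2019. Numbering as in arXiv:1804.06139.
\bibitem{kosta} A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, ``The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis,'' arXiv:2002.08798, 2020.
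\bibitem{cao} D. Cao, ``A recursive characterization of age of information in G/G/1/C queues,'' arXiv:2612.28057, 2026.
\bibitem{takine} Y. Inoue and T. Takine, ``Exact analysis of the age of information in the multi-source M/GI/1 queueing system,'' arXiv:2404.05167, 2024.
\bibitem{mandjes} Y. Inoue and M. Mandjes, ``Characterizing the age of information with multiple coexisting data streams,'' arXiv:2404.15623, 2024.
\bibitem{xu} J. Xu, I.-H. Hou, and N. Gautam, ``Age of information for single buffer systems with vacation server,'' arXiv:2004.11847, 2020.
\bibitem{sleep} J. Xu, X. Wu, Q. Huang, and P. Sun, ``How should the server sleep? Age-energy tradeoff in sleep-wake server systems,'' arXiv:2204.12020, 2022.
\bibitem{talak} R. Talak, S. Karaman, and E. Modiano, ``Optimizing age of information in wireless networks with perfect channel state information,'' arXiv:1803.06471, 2018.
\bibitem{hps} A. E. Holroyd, Y. Peres, and J. E. Steif, ``Wald for non-stopping times: The rewards of impatient prophets,'' \emph{Electron. Commun. Probab.}, vol. 19, no. 78, 2014.
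\bibitem{songyor} S. Song and M. Yor, ``In\'egalit\'es pour les processus self-similaires arr\^et\'es \`a un temps quelconque,'' in \emph{S\'eminaire de Probabilit\'es XXI}. Springer, 1987.
\bibitem{kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, pp. 315--324, 1962.
\bibitem{welch} P. D. Welch, ``On a generalized M/G/1 queuing process in which the first customer of each busy period receives exceptional service,'' \emph{Oper. Res.}, vol. 12, no. 5, pp. 736--752, 1964.
\bibitem{fc} S. W. Fuhrmann and R. B. Cooper, ``Stochastic decompositions in the M/G/1 queue with generalized vacations,'' \emph{Oper. Res.}, vol. 33, no. 5, pp. 1117--1129, 1985.
\bibitem{asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
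\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:little}}\label{pf:little}
We work on the event that the averages of $X_k$ and $X_k^2$ converge to their means. Let $\bar N$ be the left side of \eqref{eq:little}. Packet $k$ is counted in $N(s)$ exactly when $Z_k<s\le D_k$, that is, in $T_k-1$ slots. Hence,
\begin{equation}\label{eq:sandwich}
\sum_{s\le Z_n}N(s)\le\sum_{k\le n}(T_k-1)\le\sum_{s\le D_n}N(s).
\end{equation}
The middle sum divided by $n$ has upper limit $\Ap-1/\lambda$. Since $Z_{n+1}/Z_n\to1$, the first inequality gives $\bar N\le\lambda\Ap-1$. This settles the case $\bar N=\infty$.

Suppose $\bar N<\infty$. We have $N(1)=0$, and $N$ grows by at most one per slot. So $\sum_{s\le t}N(s)\ge N(t)^2/2$, and $N(t)=O(\sqrt t)$. It follows that $K(t)/t\to\lambda$. As $K(D_n+1)=n$, we get $D_n/n\to1/\lambda$. The second inequality in \eqref{eq:sandwich} now gives $\lambda\Ap-1\le\bar N$.

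The first term of \eqref{eq:split} sums to $X_k(X_k+1)/2$ over $Z_{k-1}<t\le Z_k$, and $X_k$ appears in the second term in $T_k-1$ slots. So \eqref{eq:sandwich} also holds with $A(s)$ in place of $N(s)$, and $X_k(X_k+1)/2+X_k(T_k-1)$ in place of $T_k-1$. Dividing by $n$ proves \eqref{eq:area}.

\subsection{Proof of Achievability in Theorem~\ref{thm:main}}\label{pf:achieve}
For a possibly randomized stopping time $\nu\ge1$ of the sequence $\xi_1,\xi_2,\dots$, define the point
\begin{equation*}
\Phi(\nu)=(1,1)+\frac{1}{\EX{\nu}}\,\mathbb{E}\Big[\sum_{k=0}^{\nu-1}(k,\Gamma_k)\Big].
\end{equation*}
We show that such points are dense in $\mathcal R$, and then realize them in the queue.

\textbf{1. Boundary Points:} Fix $c>0$ with $c\ne1$. The walk $Y_k=s_c(\Gamma_k-ck)$ has negative drift. Let $\nu_c=\min\{k\ge1:Y_k\le0\}$. By the Chernoff bound, $\pr{\nu_c>k}$ decays geometrically, so $\Phi(\nu_c)$ is finite. Let $\kappa\ge0$ be the almost surely unique index at which $Y$ is largest.

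We use the duality argument of~\cite[Chapter XII]{feller}. We have $\kappa=k$ when $Y_k>Y_j$ for all $j<k$, and $Y_j\le Y_k$ for all $j>k$. The second event has probability $\pr{\kappa=0}$ and is independent of $\xi_1,\dots,\xi_k$. Reversing the order of $\xi_1,\dots,\xi_k$ turns the first event into $\{\nu_c>k\}$, and leaves $\Gamma_k$ unchanged. So for every function $\phi\ge0$,
\begin{equation*}
\EX{\phi(\kappa,\Gamma_\kappa)}=\pr{\kappa=0}\sum_{k\ge0}\EX{\phi(k,\Gamma_k);\nu_c>k}.
\end{equation*}
Taking $\phi=1$ gives $\pr{\kappa=0}=1/\EX{\nu_c}$. Therefore,
\begin{equation*}
\Phi(\nu_c)=(1+\EX{\kappa},\,1+\EX{\Gamma_\kappa})\triangleq(p_c,a_c),
\end{equation*}
and $p_c>1$. For every $c'>0$ on the same side of $1$ as $c$,
\begin{equation*}
s_c\big(a_c-1-c'(p_c-1)\big)=\EX{s_c(\Gamma_\kappa-c'\kappa)}\le w_\infty(c'),
\end{equation*}
with equality at $c'=c$.

If $c<1$, this says that $(p_c,a_c)$ satisfies \eqref{eq:low} for every parameter value, with equality at $c$. Hence $a_c=f(p_c)$ and $2p_c-1=(1-c)^{-2}$. If $c>1$, it says the same about \eqref{eq:up}. Hence $a_c=g(p_c)$, and $p_c$ solves \eqref{eq:tangent} for the value of $y$ that corresponds to $c$. In each case $p_c$ takes every value in $(1,\infty)$. So every point of either boundary curve with $p>1$ equals some $\Phi(\nu_c)$.

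\textbf{2. Bounded Rules:} By monotone convergence, $\Phi(\min(\nu_c,m))\to\Phi(\nu_c)$ as $m\to\infty$. Suppose that $\nu$ chooses between $\nu'$ and $\nu''$ by an independent coin. As the bias varies, $\Phi(\nu)$ covers the segment from $\Phi(\nu')$ to $\Phi(\nu'')$. A point of $\mathcal R$ with $p>1$ lies between $(p,f(p))$ and $(p,g(p))$, and the remaining point $(1,1)$ is obtained with $m=1$. We can thus fix $m$ and a mixture $\nu\le m$ of two truncated rules such that $\Phi(\nu)$ is within $\varepsilon/2$ of $(p,a)$ in each coordinate.

\textbf{3. The Policy:} Apply the rule $\nu$ to $\lambda X_1,\lambda X_2,\dots$, restarting with a new coin each time it stops. This cuts the packets into i.i.d.\ blocks of at most $m$ packets. Packet $n$ is \emph{released} in the slot $r_n$ in which the last packet of its block arrives. The server serves released packets in order, and is on vacation when there are none. This policy is causal.

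Let $\nu_\lambda$ be the size of the first block. Summing over that block,
\begin{align*}
\sum_{n\le\nu_\lambda}(r_n-Z_n)&=\sum_{j\le\nu_\lambda}(j-1)X_j,\\
\sum_{n\le\nu_\lambda}X_n(r_n-Z_n)&=\sum_{j\le\nu_\lambda}Z_{j-1}X_j .
\end{align*}
The gap $X_j$ is independent of $Z_{j-1}$ and the event $\{\nu_\lambda\ge j\}$, taken jointly. By the strong law over blocks, the average over $n$ of $\big(\lambda(r_n-Z_n),\,\lambda^2X_n(r_n-Z_n)\big)$ converges almost surely to
\begin{equation}\label{eq:blocks}
\frac1{\EX{\nu_\lambda}}\sum_{k=0}^{m-1}\EX{(k,\lambda Z_k);\nu_\lambda>k}.
\end{equation}
As $\lambda\to0$, the vector $(\lambda X_1,\dots,\lambda X_m)$ converges in distribution to $(\xi_1,\dots,\xi_m)$, with bounded second moments. The events $\{\Gamma_k=ck\}$, $k\ge1$, have probability zero. Hence \eqref{eq:blocks} tends to $\Phi(\nu)-(1,1)$.

It remains to bound the delay after release. We have $T_n-1=(r_n-Z_n)+(D_n-r_n)$ and
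\begin{equation*}
D_n+1=\max_{1\le k\le n}\,(r_k+S_k+\dots+S_n).
\end{equation*}
Always $r_n\ge r_k$. For $k<n-m$, the bound $r_k\le Z_{k+m-1}$ also gives $r_n-r_k\ge X_{k+m}+\dots+X_{n-1}$. Thus $0\le D_n-r_n\le\delta_n$, where
\begin{equation*}
\delta_n=\sum_{i=n-m}^nS_i+\sup_{k\le n-m}\sum_{i=k}^{n-m-1}(S_i-X_{i+m}).
\end{equation*}
The sequence $(X_n,\delta_n)$ is stationary and ergodic, and $\delta_n$ is independent of $X_n$. The supremum is distributed as the stationary waiting time of the Ber/G/1 queue without vacations. So by \eqref{eq:EW},
\begin{equation*}
\EX{\delta_n}=\frac{m+1}{\mu}+\frac{\lambda\EX{S^2}-\rho}{2(1-\rho)},
\end{equation*}
which stays bounded as $\lambda\to0$. By \eqref{eq:defp} and \eqref{eq:area}, the delay after release adds between $0$ and $\lambda\EX{\delta_n}$ to each of $\lambda\Ap$ and $\lambda\Aa$. For small $\lambda$, these are therefore within $\varepsilon$ of $p$ and $a$.

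\subsection{Policies for Theorem~\ref{thm:load}(i)}\label{pf:sqrt}
Cut the packets into blocks of exactly $m$. Let $G_j=Z_{jm}-Z_{(j-1)m}$, and let $C_j$ be the total service time of block $j$. Put $h=\lfloor m(1-\rho)/\lambda\rfloor$. Let $\chi_j$ be the indicator of $\{G_j>m/\lambda\}$ for the plus sign, and of its complement for the minus sign. The server starts block $j$ as soon as block $j-1$ is finished and slot $Z_{jm}+h\chi_j$ is reached, and serves it without a pause. This policy is causal. Implied constants below depend only on $\lambda$ and the service distribution.

If block $j$ starts in slot $Z_{jm}+\omega_j$, then
\begin{equation*}
\omega_j=\max\{\omega_{j-1}+C_{j-1}-G_j,\ h\chi_j\}.
\end{equation*}
The increments $C_{j-1}-G_j$ are i.i.d.\ with mean $-m(1-\rho)/\lambda$ and variance $O(m)$. So from some block on, $\omega_j$ agrees with the stationary solution
\begin{equation*}
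\omega_j=\sup_{i\le j}\Big\{h\chi_i+\sum_{l=i+1}^j(C_{l-1}-G_l)\Big\},
\end{equation*}
which we now use. Let $u_j$ be the same supremum without the terms $h\chi_i$. Then $\omega_j\le h+u_j$, and $\EX{u_j}=O(1)$ by \eqref{eq:kingman}.

For packet $n$ of block $j$,
\begin{equation*}
T_n=(Z_{jm}-Z_n)+\omega_j+\sum_{i=(j-1)m+1}^nS_i .
\end{equation*}
It follows that $\Ap=O(m)$. The first and last terms are independent of $X_n$. By \eqref{eq:area} and the ergodic theorem applied to blocks,
\begin{equation}\label{eq:gapblock}
\Aa-\Ap=\frac\lambda m\,\EX{(G_j-m/\lambda)\,\omega_j}.
\end{equation}
The recursion gives
\begin{equation*}
0\le\omega_j-h\chi_j\le u_{j-1}+(h+C_{j-1}-G_j)^+ .
\end{equation*}
Here $u_{j-1}$ is independent of $G_j$. The variable $h+C_{j-1}-G_j$ has nonpositive mean, so its positive part has second moment $O(m)$. By the Cauchy--Schwarz inequality, replacing $\omega_j$ with $h\chi_j$ changes \eqref{eq:gapblock} by $O(1)$.

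By the central limit theorem and uniform integrability,
\begin{equation*}
\EX{(G_j-m/\lambda)\chi_j}\sim\pm\,\sigma\sqrt{m/(2\pi)} .
\end{equation*}
Hence $\Aa-\Ap\sim\pm(1-\rho)\sigma\sqrt{m/(2\pi)}$ as $m\to\infty$. Taking $m$ to be the integer part of a small multiple of $x$ proves the claim.

\subsection{Policies for Theorem~\ref{thm:load}(ii)}\label{pf:log}
Fix $\varepsilon\in(0,1)$ and a nonempty set $\mathcal B$ of positive integers. Let $\theta=\pr{X\in\mathcal B}$ and $v=\lceil(1-\rho)/(\lambda\theta)\rceil$. Let $V_n$ be i.i.d.\ on $\{0,v\}$, independent of the arrivals and services, with mean $(1-\varepsilon)(1-\rho)/(\lambda\theta)$. When packet $n$ reaches the server, the server first takes a vacation of $V_n'=V_n\mathbb I_{\{X_n\in\mathcal B\}}$ slots. Thus,
\begin{equation*}
T_n=(T_{n-1}-X_n)^++V_n'+S_n .
\end{equation*}
Iterating this recursion into the past gives a stationary ergodic solution, with
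\begin{equation*}
T_n\le v+S_n+\sup_{j\le n}\sum_{i=j+1}^n(S_{i-1}+V_i'-X_i).
\end{equation*}
The summands are i.i.d.\ with mean $-\varepsilon(1-\rho)/\lambda$. Their variance is $O(v)$, since $\EX{(V')^2}\le v/\lambda$. By \eqref{eq:kingman}, $\Ap=O(1/(\theta\varepsilon))$. The policy is causal and one-way. Moreover, $I_n=V_n'+R_n$, where $R_n=(X_n-T_{n-1})^+$ has mean $\varepsilon\EX{I}$.

First take $\mathcal B=\{1\}$. Then $\EX{X_nV_n'}=(1-\varepsilon)\EX{I}$. Since $R_n\le X_n$, for every $k$ we have
\begin{equation*}
\EX{X_nR_n}\le k\varepsilon\EX{I}+\EX{X^2;X>k}.
\end{equation*}
Letting $\varepsilon\to0$ and then $k\to\infty$ gives $\beta\to1$, that is, $\Delta\to0$.

Next take $\mathcal B=\{k+1,k+2,\dots\}$ and $\varepsilon=1/k$, with $k\ge2$. Then $\beta\ge(1-\varepsilon)k=k-1$, so $\Delta\ge(1-\rho)(k-2)$. Also $\theta=q^k$, so $\log_{1/q}(\lambda\Ap)\le k+O(\log k)$. Together with the upper bound on $\Delta$, this shows that $\Ap\to\infty$ and $\Delta\sim(1-\rho)\log_{1/q}(\lambda\Ap)$ as $k\to\infty$.

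\end{document}
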